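# Cheap Fine-Tuning Without Measurable Selection: An Elementary Proof of ε-Optimal LoRA Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Arabpour, Sáez de Ocáriz Borde and Kratsios showed that a multilayer perceptron (MLP), given only the distances from a new dataset to finitely many reference datasets, can output a nearly optimal mixture of pre-trained Low-Rank Adapters (LoRAs) with high probability. Their proof combines measurable selection, a result of descriptive set theory, Lusin's theorem, Dugundji's extension theorem and a universal approximation theorem. We give a short proof from calculus and compactness that quotes no selection, extension or approximation theorem. It yields networks with one hidden layer, taken from a sequence that does not depend on the task distribution. The activation must be non-affine. The original proof relies on this condition but the printed statement omits it, and we show that the statement is false without it.

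## 1 Introduction

A bank of trained LoRAs (Hu et al., 2021) offers an inexpensive way to adapt a model to a new task: take a weighted average of the adapters already available. Arabpour et al. (2025) let an MLP compute the weights from distances between datasets. Their main theorem says that some MLP comes within $\varepsilon$ of the best possible average, with probability at least $1-\varepsilon$ over the task.

The difficulty is that the loss is not convex in the weights. The best mixture can jump as the dataset varies, while an MLP is continuous. The original proof selects an exact minimizer measurably, makes it continuous by discarding a small set, extends it, and approximates the extension. Since the conclusion tolerates an error, it is natural to ask:

> *Can a nearly optimal rule simply be written down, in a form that a network visibly approximates?*

It can. A nearly optimal mixture stays nearly optimal on a small ball, so finitely many balls and mixtures suffice. The rule "use the first ball that contains the input" is a pointwise limit of explicit functions, and these are linear combinations of exponentials of polynomials. Networks approximate such functions because differentiating a smoothed neuron in its weights produces every monomial.

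**Main Contribution.** We prove Theorem 1 of Arabpour et al. (2025) for every activation for which it is true, under the same hypotheses on the data, model and loss. Each of the five main results quoted in the original proof is removed.

| Quoted in the original proof | Used here |
|---|---|
| Measurable maximum theorem | A finite subcover |
| Measurability of the inverse of a Borel injection | A continuous injection on a compact space is an embedding |
| Lusin's theorem | Continuity of probability along increasing sets |
| Dugundji's extension theorem | Nothing |
| Universal approximation with constrained outputs | Riemann sums, difference quotients and the exponential series |

Section 2 credits earlier work. Sections 3 and 4 fix the setting, Section 5 states the theorem, and Section 6 shows that two of its restrictions are necessary. The whole proof of the theorem is in Appendix B.1.

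## 2 Related Work

The only proof of the theorem known to us is the original one. Its approximation step uses a variant of a theorem of Kratsios and Papon (2022), which builds on Kidger and Lyons (2020). For sigmoidal activations one can shorten that argument by quoting the density of networks in probability among Borel functions (Hornik et al., 1989). Chen and Dang (2026) treat discontinuous control policies with softmax outputs in this way. That route still needs a measurable target, and it leaves the passage from measurable functions to networks inside the quoted theorem. Monico (2024) gives an elementary proof of universal approximation for continuous targets, sigmoidal activations and three hidden layers. Bae et al. (2023) study network approximation in parametric optimization and give examples with no continuous choice of minimizer.

The devices we use are classical. Restricting to finitely many actions is standard in stochastic control; see Saldi et al. (2014). Our cutoff is an exponential variant of the polynomial approximate step functions of Kuhn (1964) and Brosowski and Deutsch (1981). We combine cutoffs by the usual product formula for partitions of unity (Rudin, 1987, Theorem 2.13). Smoothing the activation and differentiating in the weights is the method of Leshno et al. (1993); see also Pinkus (1999). For general activations, that method needs a separate argument to find a non-polynomial smoothing. For Lipschitz activations this is immediate. Our contribution is to arrange these devices so that no arbitrary measurable or continuous function ever has to be approximated.

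## 3 Preliminaries

**Datasets.** Fix dimensions $d,d'\ge1$ and put $\mathcal X=[0,1]^{d+d'}$. A dataset is a Borel probability measure on $\mathcal X$. Datasets converge *weakly* when their integrals against each continuous function on $\mathcal X$ converge.

**Networks.** An MLP with activation $\varsigma:\mathbb R\to\mathbb R$ is a composition of affine maps, with $\varsigma$ applied coordinatewise between consecutive maps. In particular, every finite sum

$$
\hat f(z)=\sum_i v_i\,\varsigma(a_i\cdot z+b_i),\qquad a_i,v_i\in\mathbb R^K,\quad b_i\in\mathbb R,
$$

is an MLP from $\mathbb R^K$ to $\mathbb R^K$ with one hidden layer.

## 4 The LoRA Generation Pipeline

### 4.1 Setup

As in Arabpour et al. (2025), the following are given:

- a Lipschitz loss $\ell:\mathbb R^{d'}\times\mathbb R^{d'}\to[0,\infty)$;
- a locally Lipschitz model $f:\mathbb R^p\times\mathbb R^d\to\mathbb R^{d'}$, with pre-trained parameter $\theta\in\mathbb R^p$;
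- a metric space $(\mathcal D,\rho)$ of datasets, with a Borel probability measure $\mathbb P$ called the task distribution;
- a bank $(D_1,\Delta\theta_1),\dots,(D_K,\Delta\theta_K)\in\mathcal D\times\mathbb R^p$.

Let $\Theta$ be the convex hull of $\Delta\theta_1,\dots,\Delta\theta_K$. The risk of $\vartheta\in\Theta$ on $D\in\mathcal D$ and the oracle risk are

$$
L(D,\vartheta)=\mathbb E_{(X,Y)\sim D}\big[\ell(f_{\theta+\vartheta}(X),Y)\big],
\qquad
\ell^\star(D)=\inf_{\vartheta\in\Theta}L(D,\vartheta).
$$

### 4.2 Neural Approach

A dataset is encoded by its distances to the bank, and a score vector $u\in\mathbb R^K$ is turned into an adapter by softmin weights:

$$
\operatorname{align}(D)=\big(\rho(D,D_k)\big)_{k=1}^K,
\qquad
\operatorname{mix}(u)=\frac{\sum_{k}e^{-u_k}\,\Delta\theta_k}{\sum_{k}e^{-u_k}}.
$$

An MLP $\hat f:\mathbb R^K\to\mathbb R^K$ then defines the pipeline

$$
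\mathcal C_{\hat f}=\operatorname{mix}\circ\hat f\circ\operatorname{align}:\mathcal D\to\Theta .
$$

## 5 Theoretical Guarantees

The structural hypothesis is Assumption 1 of Arabpour et al. (2025).

**Assumption 1 (Distances Determine the Dataset).** The space $(\mathcal D,\rho)$ is compact, its topology is that of weak convergence, and $\operatorname{align}$ is injective on it.

**Theorem 1 (Near-Optimality of the Neural Pipeline).** *Suppose that Assumption 1 holds. Let $\varsigma$ be Lipschitz and non-affine, and let $0<\varepsilon\le1$. There is an MLP $\hat f:\mathbb R^K\to\mathbb R^K$, with activation $\varsigma$ and one hidden layer, for which*

$$
\underbrace{L\big(D,\mathcal C_{\hat f}(D)\big)}_{\text{risk of the generated adapter}}
\;\le\;
\underbrace{\ell^\star(D)}_{\text{risk of the best mixture}}+\;\varepsilon
\tag{1}
$$

*on a set of datasets of $\mathbb P$-measure at least $1-\varepsilon$.*

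*Moreover, $\hat f$ can be taken to be any sufficiently late term of a sequence $(\hat f_n)$ that does not depend on $\mathbb P$. Along this sequence, every $D\in\mathcal D$ satisfies (1) for all but finitely many $n$.*

*Proof.* Given in Appendix B.1.

**Relation to the Original Statement.** The printed theorem allows any Lipschitz activation with a non-zero derivative at some point. Theorem 1 covers all such activations except the affine ones, and Proposition 1 below refutes the statement for each of those. The original proof also excludes them, because the Kidger–Lyons condition that it invokes requires a non-affine activation (Kratsios and Papon, 2022, Assumption 1).

The preliminaries of Arabpour et al. (2025) also define a softmax-normalized version of $\operatorname{align}$. We follow the definition in their Assumption 1. Our proof uses only continuity and injectivity of this map, so it applies to whichever version is assumed injective.

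## 6 Counterexamples

Two examples in the setting of Section 4, both satisfying Assumption 1, mark the limits of Theorem 1.

**Proposition 1 (Affine Activations Fail).** *There is an instance in which, for $\varepsilon=1/4$, every MLP with an affine activation satisfies (1) with probability at most $2/3$.*

*Proof.* Given in Appendix B.2.

**Proposition 2 (An Exceptional Set Is Needed).** *There is an instance in which, for $\varepsilon=1/4$, no MLP with a continuous activation satisfies (1) with probability $1$.*

*Proof.* Given in Appendix B.2.

## 7 Conclusion

The guarantee for neural LoRA generation follows from a finite cover, an explicit formula and differentiation in the weights. Probability enters only at the end of the proof, which is why one sequence of networks serves all task distributions. Like the original theorem, Theorem 1 is an existence result: it does not bound the size of the network or assert that training finds it.

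## Appendix A: Additional Background

We recall why two limits from calculus are uniform in a compact parameter. Let $Z\subset\mathbb R^K$ be compact and let $F:Z\times[-\eta,\eta]\to\mathbb R$ be continuous. Then $F$ is uniformly continuous; write $\omega_F$ for its modulus of continuity.

- A Riemann sum of mesh $\delta$ differs from $\int_{-\eta}^{\eta}F(z,\tau)\,d\tau$ by at most $2\eta\,\omega_F(\delta)$.
- If $\partial_\tau F$ exists and is continuous, then $(F(z,\tau)-F(z,0))/\tau$ differs from $\partial_\tau F(z,0)$ by at most $\omega_{\partial_\tau F}(|\tau|)$, by the mean value theorem.

Neither bound depends on $z$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Define the regret of the score vector $u\in\mathbb R^K$ on the dataset $D$ by

$$
R(D,u)=L(D,\operatorname{mix}(u))-\ell^\star(D).
$$

**Step 1 – Finitely Many Scores Suffice.**

The function $h(\vartheta,x,y)=\ell(f_{\theta+\vartheta}(x),y)$ is uniformly continuous on the compact set $\Theta\times\mathcal X$. Together with weak convergence, this gives

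$$
|L(D',\vartheta')-L(D,\vartheta)|
\le \sup_{\mathcal X}|h(\vartheta',\cdot)-h(\vartheta,\cdot)|+|L(D',\vartheta)-L(D,\vartheta)|\longrightarrow0
$$

as $(D',\vartheta')\to(D,\vartheta)$. So $L$ is continuous, hence uniformly continuous, on $\mathcal D\times\Theta$. Since $|\ell^\star(D')-\ell^\star(D)|\le\sup_{\vartheta\in\Theta}|L(D',\vartheta)-L(D,\vartheta)|$, both $\ell^\star$ and $R$ are continuous.

Any convex combination of the adapters with positive weights $w_k$ equals $\operatorname{mix}\big((-\log w_k)_k\big)$. Such combinations are dense in $\Theta$, so $\inf_uR(D,u)=0$ for every $D$.

The map $\operatorname{align}$ is a continuous injection on a compact space, hence a homeomorphism onto a compact set $Z\subset\mathbb R^K$. From now on, identify $D$ with $z=\operatorname{align}(D)$. Each point of $Z$ has a score vector with regret below $\varepsilon$, and by continuity the same vector works on a ball around that point. Compactness gives open Euclidean balls $B_j=B(c_j,r_j)$ covering $Z$ and vectors $u^j\in\mathbb R^K$, for $j=1,\dots,m$, such that

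$$
R(z,u^j)<\varepsilon\qquad\text{for all } z\in Z\cap B_j. \tag{2}
$$

**Step 2 – A Formula That Selects the First Ball.**

For $n\ge1$, put

$$
\chi_{j,n}(z)=\exp\!\Big(-n\,\frac{\|z-c_j\|^{2n}}{r_j^{2n}}\Big),
\qquad
s_n=\sum_{j=1}^m u^j\,\chi_{j,n}\prod_{i<j}(1-\chi_{i,n}). \tag{3}
$$

On $B_j$ we have $\chi_{j,n}\to1$, because $nq^n\to0$ for $0\le q<1$. Off $B_j$, including on its boundary, $0<\chi_{j,n}\le e^{-n}$. Thus, if $J(z)$ is the least $j$ with $z\in B_j$, then

$$
s_n(z)\longrightarrow u^{J(z)}\qquad\text{for every } z\in Z. \tag{4}
$$

**Step 3 – Networks Approximate the Formula.**

Let $V$ be the closed linear span, in the uniform norm on $Z$, of the functions $z\mapsto\varsigma(a\cdot z+b)$ with $a\in\mathbb R^K$ and $b\in\mathbb R$. Take a smooth probability density $\varphi$ supported in $[-\eta,\eta]$ and set

$$
g(t)=\int\varsigma(t-\tau)\,\varphi(\tau)\,d\tau .
$$

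Then $g$ is smooth and Lipschitz, and $|g-\varsigma|\le\eta\operatorname{Lip}(\varsigma)$. The graph of $\varsigma$ contains three non-collinear points, so we may fix $\eta$ small enough that $g$ is non-affine. A Lipschitz polynomial on $\mathbb R$ is affine, so $g$ is not a polynomial. Hence for each $k\ge0$ there is a point $b_k$ with $g^{(k)}(b_k)\ne0$.

We claim that, for every multi-index $\alpha$ and all $a,b$,

$$
z\longmapsto z^\alpha\,g^{(|\alpha|)}(a\cdot z+b)\quad\text{belongs to } V. \tag{5}
$$

For $\alpha=0$, this function is the limit of Riemann sums for the integral defining $g$, and these lie in $V$. If (5) holds for $\alpha$ and all $a,b$, then the difference quotients in the coordinate $a_i$ lie in $V$. They converge to the function in (5) with $\alpha_i$ increased by one. Both limits are uniform on $Z$ (Appendix A), so the claim follows by induction.

Taking $a=0$ and $b=b_{|\alpha|}$ in (5) shows that $V$ contains every monomial, hence every polynomial $P$. It also contains $e^P=\sum_kP^k/k!$, since this series converges uniformly on $Z$. Expanding the products in (3) writes each coordinate of $s_n$ as a linear combination of such exponentials, so each coordinate lies in $V$. Placing $K$ scalar networks side by side, we obtain an MLP $\hat f_n$ with one hidden layer such that

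$$
\sup_{z\in Z}\|\hat f_n(z)-s_n(z)\|\le1/n. \tag{6}
$$

**Step 4 – From Every Dataset to High Probability.**

By (2), (4), (6) and the continuity of $R$,

$$
R\big(z,\hat f_n(z)\big)\longrightarrow R\big(z,u^{J(z)}\big)<\varepsilon\qquad\text{for every } z\in Z.
$$

So each dataset satisfies (1) with $\hat f=\hat f_n$ for all large $n$, and $\mathbb P$ has not been used. Equivalently, the closed sets

$$
G_N=\big\{z\in Z:\ R(z,\hat f_n(z))\le\varepsilon\ \text{ for all } n\ge N\big\}
$$

increase to $Z$. Therefore $\mathbb P(G_N)\ge1-\varepsilon$ for all large $N$, and $\hat f=\hat f_N$ satisfies (1) on $G_N$. ∎

### B.2 Proofs of Propositions 1 and 2

Take $d=d'=p=1$, $K=2$, $\theta=0$ and $\ell(y',y)=|y'-y|$. Let $\mathcal D$ consist of the point masses $\delta_{(t,0)}$ with $t\in[0,1]$. Label each by $t$ and use the $1$-Wasserstein distance, which here is $\rho(s,t)=|s-t|$. The bank pairs the dataset $t=0$ with $\Delta\theta_1=0$, and the dataset $t=1$ with $\Delta\theta_2=1$.

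Then $\operatorname{align}(t)=(t,1-t)$, so Assumption 1 holds. Also $\Theta=[0,1]$, $L(t,\vartheta)=|f_\vartheta(t)|$ and $\operatorname{mix}(u)=(1+e^{u_2-u_1})^{-1}$. Write $\mathcal C=\mathcal C_{\hat f}$.

**Proposition 1.** Let $f_\vartheta(x)=\vartheta-\sin^2(3\pi x/2)$, so that $\ell^\star\equiv0$, and let $\mathbb P$ be uniform on $\{0,\tfrac13,\tfrac23\}$. With $\varepsilon=1/4$, inequality (1) at these three points requires

$$
\mathcal C(0)\le\tfrac14,\qquad \mathcal C(\tfrac13)\ge\tfrac34,\qquad \mathcal C(\tfrac23)\le\tfrac14 .
$$

An MLP with an affine activation is affine. Hence $\mathcal C(t)=(1+e^{at+b})^{-1}$ for some reals $a,b$. This function is monotone, so at least one of the three inequalities fails. ∎

**Proposition 2.** Let $f_\vartheta(x)=|\vartheta-x|+4\vartheta(1-\vartheta)$, and let $\mathbb P$ be uniform on $[0,1]$. Testing $\vartheta=0$ and $\vartheta=1$ gives $\ell^\star(t)\le\min(t,1-t)\le1/2$.

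Suppose that (1) holds almost surely with $\varepsilon=1/4$. By continuity it holds for every $t$. At the endpoints it forces $\mathcal C(0)\le1/4$ and $\mathcal C(1)\ge3/4$, so $\mathcal C(t)=1/2$ for some $t$. At that point $L(t,\mathcal C(t))\ge1>\ell^\star(t)+1/4$, a contradiction. ∎
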